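# A short proof for resource augmented bounded space bin packing with repacking

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider on-line bin packing with a constant number of active bins, among which items may be repacked freely. Items have sizes in $(0,1]$. The on-line algorithm uses bins of size $b\ge 1$ and is compared with an optimal packing into bins of size 1. Epstein and Kleiman showed that the best asymptotic competitive ratio in this model is the value $\rho(b)$ of Csirik and Woeginger, and that a polynomial time algorithm with three active bins attains it exactly. We give a short, self-contained proof of this theorem that treats all $b\ge1$ at once. It uses a simplified version of their algorithm and a monotonicity property of First-Fit Decreasing.

## 1 Introduction

**Problem definition.** The items of a list $L$ are presented one by one, and each must be placed in a bin before the next is revealed. The total size in a bin may not exceed its capacity. We use the same letter for an item and its size. A *bounded space* algorithm has at most $K$ *active* bins at any time, for some constant $K$. It may *close* an active bin and replace it by an empty one, after which the contents of the closed bin never change. *Repacking* means that items may be redistributed arbitrarily among the active bins. The cost $A(L)$ of an algorithm $A$ is the number of nonempty bins, closed or active, at the end.

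**Resource augmentation and performance evaluation.** The bins of the algorithm are $b\ge1$ times as large as the offline bins. We scale all sizes so that the algorithm has bins of size 1, the offline bins have size $1/b$, and the items lie in $(0,1/b]$. Let $OPT(L)$ be the least number of bins of size $1/b$ that can hold $L$. The asymptotic competitive ratio of $A$ is

$$R_A^\infty(b)=\limsup_{n\to\infty}\ \sup\{A(L)/n : OPT(L)=n\}.$$

**Preliminaries.** Fix $b\ge 1$. The sequence $T(b)=(t_1,t_2,\dots)$ and the number $\rho(b)$ of [1] are given by

$$r_0=\frac1b,\qquad t_i=\left\lfloor\frac1{r_{i-1}}\right\rfloor+1,\qquad r_i=r_{i-1}-\frac1{t_i},\qquad \rho(b)=\sum_{i\ge1}\frac1{t_i-1}.$$

We have $t_1\ge2$ and

$$\frac1{t_i}<r_{i-1}\le\frac1{t_i-1}. \tag{1}$$

Hence $0<r_i\le \frac1{t_i(t_i-1)}$, which gives

$$t_{i+1}>t_i(t_i-1). \tag{2}$$

So $T(b)$ is strictly increasing and $r_i\to0$. Therefore $\sum_i 1/t_i=1/b$, and

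$$\rho(b)=\frac1b+\sum_{i\ge1}\frac1{t_i(t_i-1)}. \tag{3}$$

**Previous work.** For $b=1$ and without repacking, Lee and Lee [4] showed that bounded space algorithms cannot beat $\rho(1)\approx1.69103$, and can approach this value as $K$ grows. Csirik and Woeginger [1] extended both statements to all $b\ge1$. Galambos and Woeginger [3] used repacking by First-Fit Decreasing (FFD) to attain $\rho(1)$ with three active bins. Epstein and Kleiman [2] attained $\rho(b)$ for every $b\ge 1$ with their algorithm $\mathrm{RAR}_3(b)$.

The analysis in [2] assigns weights to the items, and most of the work lies in finding a bin of weight at least 1 to close. This takes seven claims, which distinguish the ranges $[1.2,2)$, $[2,3)$ and $[3,\infty)$ of $b$ and the exceptional values $t_2\in\{4,5,7,8\}$. The range $[1,1.2)$ is left to an adaptation of [3]. We know of no later simplification.

**Our results and organization of the paper.** We reprove the theorem of [2] for all $b\ge1$, including the lower bound. The new ingredient is the argument of Lemma 2 and Theorem 3, which replaces the seven claims. Unless some FFD bin holds $k$ items from an interval $(\frac1{k+1},\frac1k]$, the first items of the bins lie in distinct intervals of this form. If there is a third bin, one inequality then shows that the first bin has weight at least 1. This leads to an algorithm that computes neither weights nor $T(b)$.

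The other ingredients are known, and we prove what we need of them. The size classes come from [4], and the combination of FFD with weights from [3]. The weighting function is that of [2], which generalizes one of Woeginger [5]. Step (2) of our algorithm applies to every class a rule that [2] applies to some classes. The volume arguments and the proof of Theorem 5 are condensed from [2]. The lower bound uses the lists of [1, 4].

Section 2 gives the weights and the algorithm, Section 3 proves correctness, and Section 4 determines the competitive ratio. A final remark shows that the proof also covers $\mathrm{RAR}_3(b)$ itself.

## 2 The algorithm CFB

**Classification of the items.** An item $x$ has *class* $k$ if $\frac1{k+1}<x\le\frac1k$. Its *level* is the largest term $t$ of $T(b)$ with $t\le k+1$. Such a term exists because $k\ge\lfloor b\rfloor=t_1-1$. Both class and level are nonincreasing functions of the size.

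A set of items, or a bin, is *sparse* if it contains fewer than $k$ items of class $k$, for every $k$. In particular, a sparse set has no item larger than $1/2$.

**Definition of the weights.** An item $x$ of class $k$ and level $t$ has weight $W(x)=x+v(x)$, where its *bonus* is

$$v(x)=\begin{cases}\dfrac1{t(t-1)}&\text{if } t=k+1,\\[2mm] \dfrac xt&\text{if } t\le k.\end{cases}$$

The weight of a set is the sum of the weights of its items.

**Observation 1.** *Let $x$ have class $k$ and level $t$.*

*(i) $x/t\le v(x)\le x/(t-1)$.*

*(ii) $W(x)>1/k$. Hence a set that is not sparse has weight greater than 1.*

*(iii) If $x\le 1/t_i$, then $v(x)\le x/t_i$.*

**Proof.** (i) This is clear if $t\le k$. If $t=k+1$, it follows from $\frac1t<x\le\frac1{t-1}$.

(ii) In both cases $v(x)\ge\frac1{k(k+1)}$, and $x>\frac1{k+1}$.

(iii) Here $k\ge t_i$, and so $t\ge t_i$. Either $v(x)=x/t$, or $t=k+1$ and $v(x)\le x/k$ by (i). □

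**The repacking algorithm.** FFD takes the items in order of nonincreasing size and puts each into the first bin that has room for it. The algorithm CLOSE FIRST BIN (CFB) has three active bins, and it replaces every bin it closes by an empty one. It handles a new item $a$ of class $k$ as follows.

(1) Put $a$ into an empty active bin.

(2) If the active bins now hold $k$ items of class $k$, gather these items in the bin of $a$ and close it.

(3) Otherwise, repack the active bins by FFD. If all three are nonempty, close the first.

## 3 Proof of correctness

The *leader* of a bin in an FFD packing is the first item placed in it.

**Lemma 2.** *In an FFD packing whose bins are all sparse, the classes of the leaders are strictly increasing. In particular, the leader of bin $j$ has class at least $j+1$.*

**Proof.** The classes of the leaders are nondecreasing, since the items are sorted. Suppose that the leaders of bins $j$ and $j+1$ both have class $k$. When the latter is packed, bin $j$ contains only items of class $k$, and at most $k-1$ of them. So it has room for another, a contradiction. The second statement follows because no item has class 1. □

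**Theorem 3.** *If an FFD packing has at least three bins, all of them sparse, then its first bin has weight greater than 1.*

**Proof.** Let $x,y,z$ be the first three leaders, and let $z$ have class $k$ and level $t$. By Lemma 2, $k\ge4$, the class of $y$ is at most $k-1$, and the class of $x$ is at most $k-2$.

Let $G$ be the contents of the first bin at the moment $z$ is packed. Since $z$ does not fit, the size of $G$ exceeds $1-1/k$. Every $u\in G$ is at least as large as $z$, so its level is at most $t$. By Observation 1(i), its *surplus* $v(u)-u/t$ is nonnegative. If $S$ is the total surplus of $G$, then

$$W(G)>\Big(1-\frac1k\Big)\Big(1+\frac1t\Big)+S=1-\frac{t+1-k}{kt}+S. \tag{4}$$

This proves the theorem if $t<k$. So assume $t\in\{k,k+1\}$, and call an item *large* if its class is at most $t-2$.

*The set $G$ contains at least $t+1-k$ large items.* If $t=k$, then $x$ is large. If $t=k+1$, then $y$ and all items before it are large. The first bin received at least two of these before it rejected $y$, because no item exceeds $1/2$.

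*Every large item $u$ has surplus at least $\frac1{kt}$.* Its level $s$ is at most $t-1$, so $s$ precedes $t$ in $T(b)$. This implies $t\ge2s$: for $s\ge3$ use (2), and for $s=2$ use $t\ge k\ge4$. Also $u>\frac1{t-1}\ge\frac1k$. By Observation 1(i),

$$v(u)-\frac ut\ \ge\ \frac us-\frac ut\ \ge\ \frac ut\ >\ \frac1{kt}.$$

Thus $S\ge\frac{t+1-k}{kt}$, and (4) gives $W(G)>1$. □

**Theorem 4.** *For every $b\ge1$, all steps of CFB can be carried out within three active bins, and every closed bin has weight greater than 1.*

**Proof.** We show by induction that whenever an item arrives, one active bin is empty and the items in the other two together form a sparse set. This holds initially, and it makes Step (1) possible.

In Step (2), the $k$ items of class $k$ fit into one bin, and their weight exceeds 1 by Observation 1(ii). The other two bins only lose items, so the invariant is preserved.

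In Step (3), the set of active items, including $a$, is still sparse. Hence $a\le1/2$, and the total size is at most $5/2$. If FFD opened a fourth bin, its leader $u$ would satisfy $u\le1/5$ by Lemma 2. The total size would then exceed $3(1-u)+u\ge13/5$, which is impossible. So either FFD leaves an active bin empty, or it uses exactly three bins and CFB closes the first, whose weight exceeds 1 by Theorem 3. Again the invariant is preserved. □

## 4 The asymptotic competitive ratio of CFB

**Theorem 5.** *For every $b\ge1$, a set of items of total size at most $1/b$ has weight at most $\rho(b)$. Consequently $W(L)\le\rho(b)\,OPT(L)$.*

**Proof.** Let $m$ be the least index for which the set has no item of class $t_m-1$. For each $i<m$, remove one item of class $t_i-1$. It has size greater than $1/t_i$ and bonus $\frac1{t_i(t_i-1)}$.

The remaining items have total size at most $r_{m-1}\le\frac1{t_m-1}$, by (1). None has class $t_m-1$, so each has size at most $1/t_m$. By Observation 1(iii), their total bonus is at most $\frac1{t_m(t_m-1)}$. The original set therefore has weight at most $\frac1b+\sum_{i\le m}\frac1{t_i(t_i-1)}$, which is at most $\rho(b)$ by (3). □

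**Theorem 6.** *For every $b\ge1$, every on-line algorithm $A$ that repacks within a constant number $K$ of active bins has $R_A^\infty(b)\ge\rho(b)$.*

**Proof.** Fix $m$. The list $L$ has $m$ phases, and phase $i$ consists of $n$ items of size $1/t_i+r_m/m$. One item from each phase fills a bin of size $1/b$ exactly, so $OPT(L)=n$.

A bin of $A$ holds at most $t_i-1$ items of phase $i$. When that phase ends, each of its items is in an active bin or in a bin closed during the phase. Hence at least $\frac n{t_i-1}-K$ nonempty bins are closed during phase $i$, and

$$A(L)\ge n\sum_{i=1}^m\frac1{t_i-1}-mK.$$

Divide by $n$, let $n\to\infty$, and then let $m\to\infty$. □

**Theorem 7.** *For every $b\ge1$, CFB is a polynomial time on-line algorithm that repacks within three active bins and satisfies*

$$CFB(L)\le\rho(b)\,OPT(L)+2$$

*for all lists $L$. Its asymptotic competitive ratio is exactly $\rho(b)$, the best possible for bounded space algorithms with repacking.*

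**Proof.** Each arrival requires counting the items of one class and at most one run of FFD, so the running time is polynomial. By Theorem 4, at most $W(L)$ bins are closed, and at most two active bins are nonempty at the end. Theorem 5 gives the inequality, and Theorem 6 gives the matching lower bound. □

**Remark (the original algorithm).** The same bound holds for $\mathrm{RAR}_3(b)$. That algorithm performs Step (2) only when $k$ or $k+1$ is a term of $T(b)$. It then packs all other active items by FFD into the remaining active bins, and closes every bin of weight at least 1.

By Observation 1(ii) and Theorem 3, every FFD packing with three bins has a bin of weight greater than 1. So each round ends with an empty active bin, provided that FFD has enough room. To check this, note that classes 1 and 2 occur only if $t_1=2$ and $t_1\in\{2,3\}$, respectively, so Step (2) applies to them. Thus FFD receives no item above $1/2$ and at most one above $1/3$.

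- If Step (2) is performed with $k=1$, FFD reproduces the previous packing into at most two bins, since deleting whole bins from an FFD packing leaves an FFD packing.
- If it is performed with $k\ge2$, the other items have total size below $2-\frac{k-1}{k+1}\le\frac53$. A third leader $u\le\frac13$ would force a total above $2-u\ge\frac53$.
- If it is not performed, a fourth leader $u$ would satisfy $3-2u<\frac52$, so $u>\frac14$. The four bins would then hold at least $2+3+3+1=9$ items above $1/4$. Two bins and one new item supply at most 7.

Theorems 5 and 6 now apply as before.
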